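# Log-Concave Priors for Convex Regularizers: An Exact Characterization with Kolmogorov Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized estimators are routinely read as posterior modes, with convex regularizers standing for log-concave priors. In a function space this reading is not automatic, since there is no Lebesgue measure against which to write the prior. We determine exactly when it is valid. On an infinite dimensional Hilbert space, a symmetric, convex, coercive regularizer is the Onsager–Machlup functional of a log-concave prior if and only if the Kolmogorov widths of its unit sublevel set are square summable. The prior can then be chosen so that its posterior modes are exactly the regularized estimators. We use our construction to answer a question of Hsu, Nock and Ramos, by giving a prior for their Rademacher complexity bound. When the bound ranges over all length scales of a Gaussian kernel, a log-concave prior on $L^2$ exists only if the scales are weighted to satisfy a Kraft-type inequality. Finally, among convex functions of a Hilbert norm, only the quadratic can be recovered from a fully supported log-concave prior under every discretization.

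## 1 Introduction

Kernel methods learn functions by trading data fit against a regularizer $R$. In finite dimensions, this is maximum a posteriori (MAP) estimation under the prior density $e^{-R}$, and the prior is log-concave exactly when $R$ is convex. The best known infinite dimensional instance pairs the squared norm of a reproducing kernel Hilbert space (RKHS) with a Gaussian process (GP).

Other regularizers do not come with such a partner. Hsu et al. (2018) learn the hyperparameters of a conditional mean embedding (CME) by penalizing a Rademacher complexity bound (RCB), which is a multiple of the *unsquared* RKHS norm. They leave open whether any prior corresponds to it. The obvious construction fails. Under the density proportional to $e^{-\|f\|}$ on $\mathbb R^d$, each coordinate has variance $d+1$, so there is no limit as $d\to\infty$. The norm also does not split into a sum over coordinates, as the regularizers of product priors do.

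Which convex regularizers come from log-concave priors? Our main contribution is a necessary and sufficient condition for symmetric regularizers on a Hilbert space. In particular, we:

1. construct a log-concave prior whenever the widths of $\{R\le1\}$ are square summable, and prove that none exists otherwise;
2. deduce a Bayesian interpretation of hyperparameter learning with the RCB, and a spectral criterion for families of kernels;
3. show that this interpretation, unlike that of ridge regression, cannot hold under every discretization.

## 2 Background and Related Work

### 2.1 Conditional Mean Embeddings and the Complexity Bound

Take inputs $x_1,\dots,x_n\in\mathcal X$, one-hot labels $y_i\in\mathbb R^m$ stacked in a matrix $\mathbf Y$, and a kernel $k_\theta$ with Gram matrix $\mathbf K_\theta$. The empirical CME is the ridge regressor (Grünewälder et al., 2012)
$$f_{\theta,\lambda}(x)=\mathbf Y^T(\mathbf K_\theta+n\lambda I)^{-1}\mathbf k_\theta(x),\qquad f_{\theta,\infty}:=0 ,$$
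where $\mathbf k_\theta(x)=(k_\theta(x_i,x))_{i\le n}$. Write $\|\cdot\|_\theta$ for the RKHS norm and $\alpha(\theta)^2=\sup_xk_\theta(x,x)$. Hsu et al. (2018) minimize
$$q(\theta,\lambda)=\frac1n\sum_{i=1}^n\mathcal L\big(y_i,f_{\theta,\lambda}(x_i)\big)+\tau\,\alpha(\theta)\|f_{\theta,\lambda}\|_\theta ,\tag{1}$$
with a clipped cross entropy loss $\mathcal L$ and $\tau=4e$. Their RCB is $\alpha(\theta)\|f_{\theta,\lambda}\|_\theta$.

### 2.2 Onsager–Machlup Functionals

Throughout, $E$ is an infinite dimensional separable real Banach space with open balls $B(f,\varepsilon)$. A *prior* is a Borel probability measure on $E$. A *regularizer* is a lower semicontinuous function $R:E\to[0,\infty]$ that is finite somewhere. A prior $\mu$ *realizes* $R$ if there are numbers $c(\varepsilon)>0$ such that
$$\lim_{\varepsilon\to0}\frac{\mu(B(f,\varepsilon))}{c(\varepsilon)}=e^{-R(f)}\qquad\text{for every }f\in E.\tag{2}$$
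This says that $R$ is the Onsager–Machlup functional of $\mu$ (Dürr and Bach, 1978), together with property M of Ayanbayev et al. (2022) where $R=\infty$.

A data fit term $\Phi$ gives the posterior $\mu^\Phi\propto e^{-\Phi}\mu$. Following Dashti et al. (2013), $f$ is a *strong mode* of the posterior if
$$\mu^\Phi(B(f,\varepsilon))\big/\sup\nolimits_g\mu^\Phi(B(g,\varepsilon))\to1\qquad(\varepsilon\to0).$$
We say that $\mu$ *strongly realizes* $R$ if (2) holds and, for every continuous $\Phi$ bounded below, strong modes exist and are exactly the minimizers of $\Phi+R$.

Earlier work starts from a prior and computes its functional. Gaussian priors strongly realize half their squared Cameron–Martin norm (Dashti et al., 2013; Lambley, 2023). Besov priors give weighted $\ell^p$ penalties (Helin and Burger, 2015; Agapiou et al., 2018), and Ayanbayev et al. (2022) treat further product measures. More recent work covers angular Gaussian measures (Lambley et al., 2026) and changes of metric (Selk, 2025). In the opposite direction, Lassas and Siltanen (2004) showed that discretizing $e^{-R}$ for total variation does not produce the intended limit. We know of no earlier characterization of the regularizers that log-concave priors realize.

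### 2.3 Log-Concavity and Kolmogorov Widths

A prior is *log-concave* if $\mu(sA+(1-s)A')\ge\mu(A)^s\mu(A')^{1-s}$ for all compact $A,A'$ and $0<s<1$. We use the following facts (Prékopa, 1973; Borell, 1974).

- In $\mathbb R^d$, a law not carried by a hyperplane is log-concave exactly when it has a log-concave density.
- Log-concavity is preserved by products, continuous linear images and weak limits.
- If $\mu$ is log-concave, so is the function $v\mapsto\int g(x-v)\,\mu(dx)$, whenever $g$ is bounded, continuous and log-concave, or is the indicator of a ball.

The *Kolmogorov widths* of a bounded set $K$ are
$$\kappa_d(K)=\inf_{\dim L\le d}\ \sup_{f\in K}\operatorname{dist}(f,L),\qquad d\ge0,$$
where $L$ ranges over linear subspaces of $E$.

## 3 Log-Concave Priors for Convex Regularizers

In this section we state our main result. The proofs of all theorems are in the appendix.

**Theorem 1 (Characterization by Widths).** *Let $E$ be a Hilbert space. Let $R$ be a convex regularizer with $R(-f)=R(f)$ and $R(0)=0$, and suppose that $K=\{R\le1\}$ is bounded. The following are equivalent.*

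*(a) Some log-concave prior realizes $R$.*

*(b) Some log-concave prior strongly realizes $R$.*

*(c) $\sum_d\kappa_d(K)^2<\infty$.*

For a quadratic regularizer, (c) is the classical trace class condition for the existence of a Gaussian measure. Theorem 1 extends it to all symmetric convex regularizers, with no smoothness or coordinate structure. The prior in (a) is not assumed to be symmetric.

The construction also works in Banach spaces, provided that a Gaussian measure is available as a starting point.

**Theorem 2 (Realization near a Gaussian Measure).** *Let $\gamma$ be a centered Gaussian measure with full support on a Banach space $E$, with Cameron–Martin space $H$. Let $R$ be a regularizer whose sublevel sets are bounded subsets of $H$. For every $\delta>0$ there is a prior $\mu$, equivalent to $\gamma$ and within total variation distance $\delta$ of it, that strongly realizes $R$. If $R$ is convex, $\mu$ can be chosen log-concave.*

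As $\delta\to0$, the posterior converges in total variation to the GP posterior, while its modes remain the minimizers of $\Phi+R$. A MAP interpretation therefore says little about the rest of the posterior, even when the prior is log-concave.

The idea behind existence is as follows. A block of $N$ standard Gaussian coordinates has squared norm close to $N$ in a typical draw. Inside a tiny ball around a regular function, its squared norm is close to zero. The block can thus act as a switch that changes the potential inside such balls and almost nowhere else. The switch has curvature $O(1/N)$, so it can be added without losing convexity. Infinitely many switches, each making a small change, replace the original potential by $R$.

For necessity, we multiply the prior by $e^{-\|x\|^2/2\eta}$ and view $\eta$ as a temperature. We show that $K$ lies within $O(\sqrt\eta)$ of the directions in which the resulting measure has variance at least $\eta/2$. Each such direction lowers the mean of $\|x\|^2$ by order $\eta$ when the temperature is divided by eight. The total decrease is finite, which gives (c).

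## 4 Hyperparameter Learning as Posterior Mode Estimation

We now return to the objective (1). Let $\mathcal X$ be a compact metric space and $\Theta\subset\mathbb R^p$ a compact set. Let $k_\theta(x,x')$ be jointly continuous, with $\alpha(\theta)>0$.

Assume that there is a kernel $k_*$, with an infinite dimensional RKHS $H_*$ and a GP with continuous paths, such that every $k_*-k_\theta$ is positive semidefinite. For Gaussian kernels with length scales in a compact subset of $(0,\infty)$, a multiple of the narrowest kernel will do. Let $E_*$ be the closure of $H_*^m$ in $C(\mathcal X;\mathbb R^m)$.

**Theorem 3 (A Prior for the RCB).** *For all $n$ and $\tau>0$ there is a prior on pairs $(\theta,f)\in\mathbb R^p\times E_*$ such that the following hold for every dataset of size $n$, with $\Phi=\sum_i\mathcal L(y_i,f(x_i))$.*

*(a) For every continuous loss $\mathcal L\ge0$, the ratio of the posterior masses of $\varepsilon$-balls around $(\theta,f_{\theta,\lambda})$ and $(\theta',f_{\theta',\lambda'})$ tends to $\exp\{nq(\theta',\lambda')-nq(\theta,\lambda)\}$.*

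*(b) For the squared loss, the strong modes are exactly the pairs $(\theta,f_{\theta,\lambda})$ for which $(\theta,\lambda)$ minimizes $q$ over $\Theta\times(0,\infty]$.*

*If $\Theta$ is a single point, the prior is log-concave.*

By (a), the objective of Hsu et al. selects the most probable CME. Their clipped loss is not a normalized likelihood, so for that loss the posterior is a Gibbs posterior. By (b), with a Gaussian likelihood the selected CME is the most probable among all functions.

To ask for a log-concave prior over a whole family of kernels, we pass to the convex envelope of the RCB. Given weights $w(\theta)\ge1$, let $R_w$ be the gauge, in $L^2$ of the input distribution, of the closed convex hull of
$$\bigcup\nolimits_\theta\{f:\ w(\theta)\alpha(\theta)\|f\|_\theta\le1\}.$$
For $w=1$ and kernels with unit diagonal, this is, up to closure, the penalty obtained by optimizing over mixtures of the kernels (Micchelli and Pontil, 2005). We take scalar outputs for simplicity.

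**Theorem 4 (Spectral Criterion for Kernel Families).** *Let $\{k_\theta\}$ be any family of nonzero bounded kernels whose integral operators share an orthonormal eigenbasis of $L^2$, with eigenvalues $s_j(\theta)$. A log-concave prior on $L^2$ realizes $R_w$ if and only if*
$$\sum_j\ \sup_\theta\frac{s_j(\theta)}{w(\theta)^2\alpha(\theta)^2}<\infty .$$

### 4.1 Dependence on the Discretization

A GP has a further property beyond (2). Call a linearly independent sequence $(\ell_j)$ in $E^*$ that separates points a *discretization*. For a log-concave prior with full support, let $p_d(f)$ be the continuous density of $(\ell_1,\dots,\ell_d)$, evaluated at $(\ell_1(f),\dots,\ell_d(f))$. For a GP and any discretization, $p_d(h)/p_d(0)\to e^{-\|h\|_H^2/2}$ for all $h\in H$. No other convex function of the norm behaves in this way.

**Theorem 5 (Rigidity of the Squared Norm).** *Let $\mu$ be a log-concave prior with full support on $E$, and let $H\subset E$ be an infinite dimensional Hilbert space. Let $g:[0,\infty)\to[0,\infty)$ be convex and not identically zero, with $g(0)=0$. Suppose that $p_d(h)/p_d(0)\to e^{-g(\|h\|_H)}$ for every $h\in H$ and every discretization. Then $g(t)=ct^2$ for some $c>0$.*

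## 5 Examples

**Learning a length scale.** Consider periodic Gaussian kernels on the $p$-dimensional torus, with uniform inputs, unit diagonal and length scale $l\in(0,1]$. Their eigenvalues are $s_j(l)\asymp l^pe^{-l^2|j|^2/2}$ for $j\in\mathbb Z^p$. Let $w$ be nonincreasing in $l$.

The scales $l\in[2^{-i-1},2^{-i}]$ contribute at most a constant times $w(2^{-i})^{-2}$ to the sum in Theorem 4. Taking $l=2^{-i}$ on the frequencies $2^{i-1}<|j|\le2^i$ gives a matching lower bound. A log-concave prior on $L^2$ therefore exists exactly when
$$\sum_{i\ge0}w(2^{-i})^{-2}<\infty .$$
In other words, $w^{-2}$ must be a normalizable hyperprior over octaves. The unweighted RCB fails this test, although each of its kernels has a GP.

**Shallow networks.** Consider units $\max(0,\omega\cdot x+b)^k$ on the unit ball of $\mathbb R^p$, $p\ge2$, with $|\omega|=1$ and $|b|\le2$. The variation norm is the gauge of their closed symmetric convex hull. Siegel and Xu (2021) prove that this hull has $L^2$ widths $\kappa_d\asymp d^{-(2k+1)/(2p)}$. The variation norm thus has a log-concave prior on $L^2$ exactly when $p\le2k$. For $k=1$, where it is the function space counterpart of weight decay, there is none once $p\ge3$.

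**Beyond Gaussian reference measures.** Split a Hilbert space into orthogonal blocks of dimension $2^i$, $i\ge1$, with projections $\Pi_i$. Let
$$K=\{f:\|\Pi_if\|\le2^{-i/2}/i\ \text{ for all }i\}.$$
Then $\kappa_d(K)^2=O(1/(d\log^2d))$, so the gauge of $K$ has a log-concave prior.

However, $K$ is not bounded in any Cameron–Martin space. If it were, comparing support functions would give $\sum_i2^{-i/2}i^{-1}\|\Pi_ig\|\le C\langle g,\Sigma g\rangle^{1/2}$ for a trace class $\Sigma$ and all $g$. Averaging over sign vectors $g$ on the first $I$ blocks gives $\sum_{i\le I}1/i\le C\sqrt{\operatorname{tr}\Sigma}$, which is false for large $I$. Theorem 1 therefore does not follow from Theorem 2.

## 6 Conclusion and Future Work

We showed that square summability of Kolmogorov widths decides whether a symmetric convex regularizer on a Hilbert space comes from a log-concave prior. The same construction makes hyperparameter learning with the RCB a form of posterior mode estimation. It does not identify the objective with a marginal likelihood, and the priors are not designed for computation. Our proof of necessity uses both symmetry and the Hilbert norm. We leave open the exact condition for asymmetric regularizers and for general Banach spaces.

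## References

Agapiou, S., Burger, M., Dashti, M., and Helin, T. (2018). Sparsity-promoting and edge-preserving maximum a posteriori estimators in non-parametric Bayesian inverse problems. *Inverse Problems*, 34.

Ayanbayev, B., Klebanov, I., Lie, H. C., and Sullivan, T. J. (2022). Γ-convergence of Onsager–Machlup functionals, I and II. *Inverse Problems*, 38.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, 12.

Dashti, M., Law, K., Stuart, A., and Voss, J. (2013). MAP estimators and their consistency in Bayesian nonparametric inverse problems. *Inverse Problems*, 29.

Dürr, D. and Bach, A. (1978). The Onsager–Machlup function as Lagrangian for the most probable path of a diffusion process. *Communications in Mathematical Physics*, 60.

Grünewälder, S., Lever, G., Baldassarre, L., Patterson, S., Gretton, A., and Pontil, M. (2012). Conditional mean embeddings as regressors. In *ICML*.

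Helin, T. and Burger, M. (2015). Maximum a posteriori probability estimates in infinite-dimensional Bayesian inverse problems. *Inverse Problems*, 31.

Hsu, K., Nock, R., and Ramos, F. (2018). Hyperparameter learning for conditional kernel mean embeddings with Rademacher complexity bounds. arXiv:1809.00175.

Lambley, H. (2023). Strong maximum a posteriori estimation in Banach spaces with Gaussian priors. arXiv:2304.13622.

Lambley, H., Sullivan, T. J., and Taylor, S. (2026). On the Onsager–Machlup functional of the infinite-dimensional angular central Gaussian distribution and related measures. arXiv:2611.04781.

Lassas, M. and Siltanen, S. (2004). Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems*, 20.

Micchelli, C. A. and Pontil, M. (2005). Learning the kernel function via regularization. *Journal of Machine Learning Research*, 6.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

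Selk, Z. (2025). Reweighting metric measure spaces and Onsager–Machlup. arXiv:2510.10591.

Siegel, J. W. and Xu, J. (2021). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

## A Existence Theorems

In this section we prove Theorem 2 and the implication (c) ⇒ (b) of Theorem 1. Both follow from one construction, applied to different reference measures.

### A.1 Reference Measures

Let $e_j\in E$ and $\ell_j\in E^*$ be biorthogonal, with the $\ell_j$ separating points. Write $f_j=\ell_j(f)$ and $P_df=\sum_{j\le d}f_je_j$. Choose $a_j\in(0,1]$, with $a_j=1$ infinitely often, and put
$$v_j(t)=\tfrac12a_jt^2+\tfrac12(1-a_j)(|t|-1)_+^2,\qquad Q_d(f)=\sum_{j\le d}v_j(f_j),\qquad Q=\lim_dQ_d .$$
Each $v_j$ is even and strongly convex, and $|v_j'(t)-t|\le1-a_j$.

Let $\xi_j$ be independent with densities proportional to $e^{-v_j}$. We call the law $\nu$ of $\sum_j\xi_je_j$ a *reference measure* if the series converges almost surely and
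$$\omega_d:=\sup_{\|\ell\|\le1}\Big[\Big(\sum_{j>d}\ell(e_j)^2\Big)^{1/2}+\sum_{j>d}(1-a_j)|\ell(e_j)|\Big]\longrightarrow0 .$$
Since $\nu$ is symmetric and log-concave, centered balls have the largest mass. The function
$$\rho_\varepsilon(f):=\nu(B(f,\varepsilon))/\nu(B(0,\varepsilon))$$
is therefore well defined, log-concave and at most one. Part (b) of the next lemma adapts the explicit Anderson inequalities of Dashti et al. (2013) and Lambley (2023).

**Lemma 1 (Shifted Balls).**

*(a) For fixed $d$, $\ \sup_f|\rho_\varepsilon(f)-e^{-Q_d(f)}\rho_\varepsilon(f-P_df)|\to0$ as $\varepsilon\to0$.*

*(b) If $P_dh=0$, then $\|h\|\le\varepsilon\|I-P_d\|+\omega_d\,(2-\log\rho_\varepsilon(h))$.*

*Proof.* (a) Shifting the first $d$ coordinates gives
$$\nu(B(f,\varepsilon))=\int_{B(f-P_df,\varepsilon)}e^{Q_d(x)-Q_d(x+f)}\,\nu(dx).$$
On this ball, $|x_j|\le\varepsilon\|\ell_j\|$ for $j\le d$. Since $e^{-Q_d}$ is uniformly continuous, the integrand is $e^{-Q_d(f)}+o(1)$, uniformly in $f$. Divide by $\nu(B(0,\varepsilon))$ and use $\rho_\varepsilon\le1$.

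(b) Choose $\ell$ with $\|\ell\|=1/\omega_d$ and $\ell(h)=\|h\|/\omega_d$. Put $u=\sum_{d<j\le D}\ell(e_j)e_j$. By convexity and the definition of $\omega_d$,
$$Q_D(x)-Q_D(x-u)\ge\sum_{d<j\le D}u_j\,v_j'(x_j-u_j)\ge\ell\big((P_D-P_d)x\big)-2 .$$
Hence
$$\nu(B(0,\varepsilon))\ge\nu(B(h-u,\varepsilon))\ge\int_{B(h,\varepsilon)}e^{\ell((P_D-P_d)x)-2}\,\nu(dx).$$
Let $D\to\infty$, using Fatou's lemma and the almost sure convergence $P_Dx\to x$. On $B(h,\varepsilon)$ we have $\ell((I-P_d)x)\ge(\|h\|-\varepsilon\|I-P_d\|)/\omega_d$. Taking logarithms gives the claim. ∎

### A.2 Construction of the Prior

**Lemma 2 (Realization).** *Let $\nu$ be a reference measure and $R$ a regularizer. Assume that:*

*(i) the sublevel sets of $R$ are compact, and $P_df\to f$ uniformly on each of them;*

*(ii) if $R(f)<\infty$, then $Q(f)<\infty$ and $\inf_{\varepsilon>0}\rho_\varepsilon(f-P_df)\to1$ as $d\to\infty$.*

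*Then for each $\delta\in(0,1)$ there is a prior $\mu$, equivalent to $\nu$ and within total variation distance $\delta$ of it, that strongly realizes $R$. If $R$ is convex, $\mu$ is log-concave.*

*Proof.* **Step 1: finite dimensional targets.** For $d\ge2$ define
$$R_d(f)=\inf_g\Big\{R(g)+d\max_{i\le d}\|P_i(f-g)\|\Big\}.$$
This is a nonnegative Lipschitz function of the first $d$ coordinates. It is convex if $R$ is, and $R_d\le R_{d+1}\le R$.

In fact $R_d\uparrow R$. Suppose that $\sup_dR_d(f)=M<\infty$. By (i), near-minimizers in the definition have a subsequence converging to some $g$ with $R(g)\le M$. This $g$ has the same coordinates as $f$, so $g=f$.

Now put
$$U_d=\max\{R_d+Q_d/d,\ Q_d-d\},\qquad T_d=U_d-Q_d .$$
As a function on $\mathbb R^d$, $T_d$ equals $-d$ outside a compact set. It is therefore bounded and Lipschitz. Also $U_d\ge R_d$, and $U_d(f)\to R(f)$ whenever $Q(f)<\infty$. If $R$ is convex, $U_d$ is strongly convex on $\mathbb R^d$.

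Choose nondecreasing integers $d_k\ge2$ that tend to infinity so slowly that
$$M_k:=\max_{j\le k}\sup|T_{d_j}|=o(k).$$

**Step 2: switches.** Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals one on $[0,\frac14]$ and zero on $[\frac12,\infty)$. Start with $W_0=V_0=0$, $D_0=0$ and $\varepsilon_0=1$.

At stage $k$, let $D=\max(D_{k-1},d_k)$. Choose a set $J_k$ of $N_k$ indices $j>D$ with $a_j=1$, and let $D_k=\max J_k$. Define
$$\chi_k(f)=\zeta\Big(\frac1{N_k}\sum_{j\in J_k}f_j^2\Big),\qquad W_k=W_{k-1}+\frac{\chi_k}k\,(T_{d_k}-W_{k-1}),\qquad V_k=Q_{D_k}+W_k .$$
Then $W_k$ is a Lipschitz function of the first $D_k$ coordinates, and $|W_k|\le M_k$. The coordinates in $J_k$ are standard Gaussian, so $\nu(\chi_k\ne0)\le8/N_k$ by Chebyshev's inequality. We take $N_k\ge8k$ so large that
$$\int|e^{-W_k}-e^{-W_{k-1}}|\,d\nu\le\frac{8e^{M_k}}{N_k}\le\delta\,2^{-k-1}\,\nu(B(0,\varepsilon_{k-1})).\tag{3}$$

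If $R$ is convex, we also require $V_k$ to be strongly convex on $\mathbb R^{D_k}$. We check that this holds for large $N_k$. By induction, $A=Q_D+W_{k-1}$ and $A'=Q_D+T_{d_k}$ are $s$-strongly convex on $\mathbb R^D$ for some $s>0$. Their difference $G=A'-A$ is bounded and Lipschitz.

Write $x$ for the first $D$ coordinates, $z$ for those in $J_k$, and $t(z)=\chi_k/k\in[0,1]$. Apart from the terms $v_j$ in the remaining coordinates,
$$V_k=A(x)+t(z)G(x)+\tfrac12|z|^2 .$$
Let $\Delta_u^2A(x)=A(x+u)+A(x-u)-2A(x)$. The second difference of the right side in the direction $(u,w)$ equals
$$\Delta_u^2\big[A+t(z)G\big](x)+\sum_\pm\big(t(z\pm w)-t(z)\big)\big(G(x\pm u)-G(x)\big)+G(x)\,\Delta_w^2t(z)+|w|^2 .$$
The function $A+t(z)G$ is a convex combination of $A$ and $A'$. Moreover $|\nabla t|=O(N_k^{-1/2})$ and $\|\nabla^2t\|=O(N_k^{-1})$. The second difference is therefore at least
$$s|u|^2-CN_k^{-1/2}|u||w|+(1-C/N_k)|w|^2 ,$$
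with $s$ and $C$ independent of $N_k$. This form is positive definite for large $N_k$, as required.

Having fixed $W_k$, choose $\varepsilon_k\le\varepsilon_{k-1}/2$ so that for all $\varepsilon\le\varepsilon_k$:

- $|W_k(f)-W_k(g)|\le1/k$ whenever $\|f-g\|<\varepsilon$;
- the supremum in Lemma 1(a), with $d=D_k$, is at most $e^{-M_k}/k$;
- $\varepsilon\|I-P_d\|\le1/k$ for all $d\le D_k$.

**Step 3: the prior and its small balls.** By (3) and the Borel–Cantelli lemma, the sequence $W_k$ is almost surely eventually constant. Call its limit $W$. By (3), $e^{-W_k}\to e^{-W}$ in $L^1(\nu)$ and $\|e^{-W}-1\|_{L^1}\le\delta/2$.

Let $\mu=Z^{-1}e^{-W}\nu$, where $Z$ is the normalizing constant. Then $\mu$ is equivalent to $\nu$ and within $\delta$ of it. If $R$ is convex, each $e^{-W_k}\nu$ is log-concave, and hence so is $\mu$.

Put $\pi_\varepsilon(f)=Z\mu(B(f,\varepsilon))/\nu(B(0,\varepsilon))$. We claim that, as $k\to\infty$,
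$$\pi_\varepsilon(f)=e^{-V_k(f)}\rho_\varepsilon(f-P_{D_k}f)+o(1),\tag{4}$$
uniformly in $f\in E$ and $\varepsilon\in(\varepsilon_{k+1},\varepsilon_k]$. We also claim that
$$V_k\ \ge\ \frac1k\sum_{j\le k}\min\{R_{d_j}+Q_{D_k}-Q_{d_j},\ j\}\ \ge\ 0 .\tag{5}$$

We prove (5) by induction. With $t=\chi_k/k$,
$$V_k=(1-t)\big(V_{k-1}+Q_{D_k}-Q_{D_{k-1}}\big)+t\big(U_{d_k}+Q_{D_k}-Q_{d_k}\big).$$
If $\chi_k(f)=1$, this identity and the bound for $k-1$ give (5). Otherwise $\sum_{j\in J_k}f_j^2>N_k/4$. Both brackets are then at least $N_k/8\ge k$, and (5) holds again.

For (4), start from $\pi_\varepsilon(f)=\int_{B(f,\varepsilon)}e^{-W}d\nu\,/\,\nu(B(0,\varepsilon))$. By (3) and $\varepsilon>\varepsilon_{k+1}$, replacing $W$ by $W_{k+1}$ changes this by at most $2^{-k}$. On the ball,
$$|W_{k+1}-W_k(f)|\le\frac{2M_{k+1}}{k+1}+\frac1k=o(1).$$
Thus $\pi_\varepsilon(f)=e^{o(1)}e^{-W_k(f)}\rho_\varepsilon(f)+o(1)$. By the choice of $\varepsilon_k$, the quantity $e^{-W_k(f)}\rho_\varepsilon(f)$ is within $1/k$ of the main term in (4). That term is at most one, so (4) follows.

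**Step 4: $\mu$ realizes $R$.** Suppose that $R(f)<\infty$. Then $Q(f)<\infty$, so $\chi_k(f)=1$ for all large $k$. For these $k$,
$$kW_k(f)=(k-1)W_{k-1}(f)+T_{d_k}(f).$$
Since $T_{d_k}(f)\to R(f)-Q(f)$, Cesàro averaging gives $V_k(f)\to R(f)$. By (4) and (ii), $\pi_\varepsilon(f)\to e^{-R(f)}$.

If $R(f)=\infty$, then (5) gives $V_k(f)\to\infty$, so $\pi_\varepsilon(f)\to0$. This proves (2).

**Step 5: compactness.** Suppose that $\varepsilon^{(i)}\to0$ and $\pi_{\varepsilon^{(i)}}(f^{(i)})\to e^{-M}>0$. We show that a subsequence of $f^{(i)}$ converges to a point $f^*$ with $R(f^*)\le M$. We suppress the index $i$, and define $k$ by $\varepsilon\in(\varepsilon_{k+1},\varepsilon_k]$.

By (4), $\limsup V_k(f)\le M$ and $\liminf\rho_\varepsilon(f-P_{D_k}f)\ge e^{-M}$. By (5), for large $k$ there is $j\in(k/2,k]$ such that $d=d_j$ satisfies
$$R_d(f)+Q_{D_k}(f)-Q_d(f)\le C:=2M+2 .$$
Note that $d\to\infty$. Lemma 1(a), applied at the point $f-P_df$ with index $D_k$, gives
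$$\rho_\varepsilon(f-P_df)\ge e^{-C}\rho_\varepsilon(f-P_{D_k}f)-1/k .$$
The right side stays away from zero, so Lemma 1(b) gives $\|f-P_df\|\to0$.

Since $R_d(f)\le C$, there is $g$ with $R(g)\le C+1$ and $\|P_d(f-g)\|\le(C+1)/d$. By (i), $\|g-P_dg\|\to0$. Hence $\|f-g\|\to0$, and compactness of $\{R\le C+1\}$ yields a subsequential limit $f^*$.

For fixed $j$, (5) gives $V_k(f)\ge(1-j/k)\min\{R_{d_j}(f),j\}$. In the limit, $M\ge\min\{R_{d_j}(f^*),j\}$. Letting $j\to\infty$ gives $R(f^*)\le M$.

**Step 6: strong modes.** As in Dashti et al. (2013), we follow the centers of nearly maximal balls. Let
$$\pi^\Phi_\varepsilon(f)=\frac{Z}{\nu(B(0,\varepsilon))}\int_{B(f,\varepsilon)}e^{-\Phi}\,d\mu .$$
By continuity of $\Phi$, $\pi_\varepsilon^\Phi(f)\to e^{-\Phi(f)-R(f)}$. The function $\Phi+R$ has compact sublevel sets, so it attains its minimum $I_*$. It suffices to show that $\sup_f\pi_\varepsilon^\Phi(f)\to e^{-I_*}$.

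The lower limit is at least $e^{-I_*}$, by evaluating at a minimizer. Take $\varepsilon^{(i)}\to0$ and points $f^{(i)}$ along which the upper limit is attained. The numbers $\pi_{\varepsilon^{(i)}}(f^{(i)})$ are bounded by (4), and they stay away from zero because $\Phi$ is bounded below. Along a subsequence they converge to some $e^{-M}$. By Step 5, the upper limit equals $e^{-\Phi(f^*)-M}\le e^{-I_*}$. ∎

*Proof of Theorem 2.* We use standard facts on Gaussian measures (Bogachev, 1998, Chapters 2 and 3). Orthonormalize a separating sequence of $E^*$ in $L^2(\gamma)$ to obtain $(\ell_j)$. The vectors $e_j=\int x\,\ell_j(x)\,\gamma(dx)$ form an orthonormal basis of $H$. With all $a_j=1$, the series $\sum_j\xi_je_j$ converges almost surely and has law $\gamma$.

The embedding of $H$ in $E$ is compact, so
$$\omega_d=\sup\{\|h\|:\ \|h\|_H\le1,\ P_dh=0\}\to0 .$$
Thus $\gamma$ is a reference measure. The sublevel sets of $R$ are closed in $E$ and bounded in $H$, which gives (i). On $H$ we have $Q(h)=\|h\|_H^2/2$. The Cameron–Martin formula and Jensen's inequality give $\rho_\varepsilon(h)\ge e^{-\|h\|_H^2/2}$, and (ii) follows. Now apply Lemma 2. ∎

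### A.3 Square Summable Widths Are Sufficient

To reach the sharp condition we use coordinates with nearly flat densities, that is, with small $a_j$. Let $E$ be a Hilbert space with orthonormal basis $(u_j)$. Let $\sigma_j>0$ be nonincreasing and square summable, and take $e_j=\sigma_ju_j$. The variances of the $\xi_j$ are uniformly bounded, and $\omega_d\le2(\sum_{j>d}\sigma_j^2)^{1/2}$. These choices therefore define a reference measure.

**Lemma 3 (Flatness).** *Let $0<\beta\le1/16$. Suppose that $\sum_ja_jh_j^2\le\beta^2$, and that $\sum_{i\ge j}\sigma_i^2h_i^2\le\beta^2\sigma_j^2$ for all $j$. Then, for every $\varepsilon>0$,*
$$\rho_\varepsilon(h)\ge e^{-9\beta^2}(1-4\sqrt\beta)^{1/2}.$$

*Proof.* Let $\mathbb P$ and $\mathbb E$ refer to $\nu$ conditioned on $B(0,\varepsilon)$. Put $Y=\varepsilon^2-\|x\|^2$ and $\eta=\mathbb EY$. We first record two estimates.

Integration by parts gives $\int\partial_j(x_jY_+)\,d\nu=\int x_jv_j'(x_j)Y_+\,d\nu\ge0$. The coordinates are uncorrelated under $\mathbb P$ by sign symmetry. Hence
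$$\mathbb Ex_j^2\le\frac{\eta}{2\sigma_j^2},\qquad\mathbb E\langle x,g\rangle^2\le\frac\eta2\|g\|^2\quad(g\in E).\tag{6}$$

The function $r\mapsto\nu(B(0,r))$ is nondecreasing and log-concave. So $S(u)=\mathbb P(Y>u)$ is log-concave with $S(0)=1$, which implies $S(u+s)\le S(u)S(s)$. Therefore $\eta=\int_0^\infty S\le u+S(u)\eta$, that is,
$$\mathbb P(Y\le u)\le u/\eta .\tag{7}$$

Split $h=h'+h''$, where $h'$ consists of the finitely many coordinates with $\sigma_j^2>\eta$. The hypothesis gives $\sum_{j:\sigma_j^2\le s}\sigma_j^2h_j^2\le\beta^2s$ for all $s>0$. Taking $s=\eta$, and then summing over the ranges $2^i\eta<\sigma_j^2\le2^{i+1}\eta$, we obtain
$$\|h''\|^2\le\beta^2\eta,\qquad\sum_{j:\sigma_j^2>\eta}\frac{\eta\,h_j^2}{\sigma_j^2}\le\sum_{i\ge0}2^{1-i}\beta^2=4\beta^2 .\tag{8}$$

*The part $h'$.* For $|s|\le\frac12$,
$$v_j(t+s)-v_j(t)\le v_j'(t)s+\tfrac12s^2\big(a_j+\mathbf 1\{|t|>\tfrac12\}\big).$$
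We apply this with $s=2h_j$, noting that $|h_j|\le\beta$. By symmetry $\mathbb Ev_j'(x_j)=0$, and (6) gives $\mathbb P(|x_j|>\frac12)\le2\eta/\sigma_j^2$. A change of variables, Jensen's inequality and (8) yield
$$-\log\rho_\varepsilon(2h')\le\sum_{j:\sigma_j^2>\eta}\mathbb E\big[v_j(x_j+2h_j)-v_j(x_j)\big]\le\sum_{j:\sigma_j^2>\eta}2h_j^2\Big(a_j+\frac{2\eta}{\sigma_j^2}\Big)\le18\beta^2 .$$

*The part $h''$.* Put $g=2h''$ and $\Gamma=2|\langle x,g\rangle|+\|g\|^2$. By (6) and (8), $\mathbb E\Gamma\le(2\sqrt2\,\beta+4\beta^2)\eta\le4\beta\eta$. If $Y>\Gamma$, then $x\in B(g,\varepsilon)$. With $u=2\sqrt\beta\,\eta$, (7) and Markov's inequality give
$$\rho_\varepsilon(2h'')\ge1-\mathbb P(Y\le u)-\mathbb P(\Gamma\ge u)\ge1-4\sqrt\beta .$$

Finally, log-concavity gives $\rho_\varepsilon(h)^2\ge\rho_\varepsilon(2h')\rho_\varepsilon(2h'')$. ∎

*Proof of Theorem 1, (c) ⇒ (b).* For $i\ge0$, choose a subspace $L_i$ of dimension at most $2^i$ that approximates $K$ to within $\kappa_{2^i}(K)+2^{-i}$. List bases of $L_0,L_1,\dots$, inserting one member of a dense sequence after each. Gram–Schmidt turns this list into an orthonormal basis $(u_j)$.

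The numbers $t_d=\sup_{f\in K}\|f-P_df\|$ are nonincreasing, and $t_{2^{i+2}}\le\kappa_{2^i}(K)+2^{-i}$. By Cauchy condensation, $\sum_dt_d^2<\infty$.

Put $b_j=t_{j-1}^2+2^{-j}$. Choose $c_i>0$ with $\sum_j\min(b_j,c_i)\le2^{-i}$, and set $\sigma_j^2=\sum_i\min(b_j,c_i)$. Then $\sigma_j$ is nonincreasing and square summable, and $\beta_j:=t_{j-1}/\sigma_j\to0$. Let $a_j=1$ on an infinite set of indices over which $\beta_j^2$ is summable, and let $a_j=2^{-j}$ elsewhere. Thus $\sum_ja_j\beta_j^2<\infty$.

By convexity, $\{R\le C\}\subset CK$ for $C\ge1$. These sets are closed and bounded, and $t_d\to0$. Hypothesis (i) of Lemma 2 follows.

Now let $f\in CK$. Then $|f_j|\le C\beta_j\to0$, so $v_j(f_j)=a_jf_j^2/2$ for large $j$, and $Q(f)<\infty$. The vector $h=f-P_df$ satisfies
$$\sum_ja_jh_j^2\le C^2\sum_{j>d}a_j\beta_j^2,\qquad\sum_{i\ge j}\sigma_i^2h_i^2\le C^2t_{\max(j-1,d)}^2\le C^2\sigma_j^2\,\sup_{i>d}\beta_i^2 .$$
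Lemma 3 thus applies with a value of $\beta$ that tends to zero as $d\to\infty$. This gives hypothesis (ii), and Lemma 2 completes the proof. ∎

## B Width Bounds for Log-Concave Priors

The implication (b) ⇒ (a) of Theorem 1 is immediate. In this section we prove (a) ⇒ (c). For a log-concave prior $\mu$ on a Hilbert space, put
$$F_\eta(v)=\int e^{-\|x-v\|^2/2\eta}\,\mu(dx),\qquad\mu_\eta(dx)=F_\eta(0)^{-1}e^{-\|x\|^2/2\eta}\,\mu(dx).$$
Let $\Sigma_\eta$ be the covariance operator of $\mu_\eta$. It has finite trace.

**Lemma 4 (Flat Directions Are Nearly Fixed by the Covariance).**

*(a) If $b$ is the mean of $\mu_\eta$, then $\int e^{\langle v,x-b\rangle}\mu_\eta(dx)\le e^{\eta\|v\|^2/2}$ for all $v$.*

*(b) If $F_\eta(h)F_\eta(-h)\ge e^{-M}F_\eta(0)^2$, then $\|h-\eta^{-1}\Sigma_\eta h\|\le(5+8M)\sqrt\eta$.*

The bound in (b) does not depend on $\|h\|$. This is what allows one subspace to approximate all of $K$.

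*Proof.* By scaling, assume that $\eta=1$. Let $x\sim\mu_1$ and $y=x-b$. Define
$$e^{-\varphi(v)}=\mathbb E\,e^{\langle v,y\rangle-\|v\|^2/2}=e^{-\langle v,b\rangle}F_1(v)/F_1(0).$$
The function $\varphi$ is convex, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. So $\varphi\ge0$, which is (a). Under the hypothesis of (b), it follows that $\varphi(h)\le M$ and $\varphi(-h)\le M$.

Let $\mathbb E_v$ denote expectation after tilting by $e^{\langle v,y\rangle}$. Then
$$\nabla\varphi(v)=v-\mathbb E_vy,\qquad 0\preceq\nabla^2\varphi(v)=I-\operatorname{Cov}_v(y)\preceq I .$$
Evaluating the quadratic upper bound for $\varphi$ at $v-\nabla\varphi(v)$, and using $\varphi\ge0$, gives $\|\nabla\varphi\|^2\le2\varphi$. Consequently,
$$\varphi(u+v)\le\varphi(v)+\|\nabla\varphi(v)\|\,\|u\|+\tfrac12\|u\|^2\le2\varphi(v)+\|u\|^2 .\tag{9}$$

Fix a unit vector $w$. We narrow the Gaussian kernel in this one direction by defining
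$$e^{-\psi(v)}=e^{-\varphi(v)}\,\mathbb E_v\,e^{-\langle y-v,w\rangle^2/2}.$$
Up to the exponential of an affine function of $v$, this is the $\mu$-integral of a log-concave function of $x-v$. Hence $\psi$ is convex. Jensen's inequality gives
$$0\le\varphi\le\psi\le\varphi+\tfrac12\big(1+\|\nabla\varphi\|^2\big)\le2\varphi+\tfrac12 .$$
By convexity of $\psi$ and (9), for every real $t$,
$$|\partial_h\psi(tw)|\le\max_\pm\psi(tw\pm h)\le4M+2t^2+\tfrac12 .\tag{10}$$

The identity $\int e^{-(a-t)^2-(t-s)^2}dt=\sqrt{\pi/2}\,e^{-(a-s)^2/2}$, used with $a=\langle y-v,w\rangle$, gives
$$e^{-\varphi(v+sw)}=\sqrt{2/\pi}\int e^{-\psi(v+tw)}e^{-(t-s)^2}\,dt .$$
Put $v=rh$ and differentiate in $s$ and $r$ at zero. We may differentiate under the integral, because convexity bounds $|\partial_h\psi(tw+rh)|$ by twice the right side of (10) for $|r|\le\frac12$. The left side becomes $-\langle w,(I-\Sigma_1)h\rangle$. Using $\psi\ge0$ and (10),
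$$|\langle w,(I-\Sigma_1)h\rangle|\le\int2|t|\big(4M+2t^2+\tfrac12\big)e^{-t^2}dt=8M+5 .$$
Taking the supremum over $w$ proves (b). ∎

Let $L_\eta$ be the span of the eigenvectors of $\Sigma_\eta$ with eigenvalue at least $\eta/2$. Put $N(\eta)=\dim L_\eta$ and $\mathcal E(\eta)=\int\|x\|^2\,\mu_\eta(dx)$.

**Lemma 5 (Energy Decrease).** *For every $\eta>0$, $\ \eta N(\eta)\le7\big(\mathcal E(\eta)-\mathcal E(\eta/8)\big)$.*

*Proof.* Let $\eta'=\eta/8$, let $b'$ be the mean of $\mu_{\eta'}$, and let $\Pi$ be the orthogonal projection onto $L_\eta$. Put $N=N(\eta)$ and $T(x)=\|\Pi(x-b')\|^2/4\eta'$.

Apply Lemma 4(a) at $\eta'$, and average over a centered Gaussian $v$ with covariance $\Pi/2\eta'$. This gives $\int e^T\,d\mu_{\eta'}\le2^{N/2}$. On the other hand, $\int T\,d\mu_\eta\ge(N\eta/2)/4\eta'=N$. The variational inequality for relative entropy yields
$$\mathrm{KL}(\mu_\eta\|\mu_{\eta'})\ge\int T\,d\mu_\eta-\log\int e^T\,d\mu_{\eta'}\ge N-\tfrac N2\log2\ge\tfrac N2 .$$
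Directly from the densities,
$$\mathrm{KL}(\mu_\eta\|\mu_{\eta'})+\mathrm{KL}(\mu_{\eta'}\|\mu_\eta)=\frac7{2\eta}\big(\mathcal E(\eta)-\mathcal E(\eta')\big).$$
Since relative entropy is nonnegative, the claim follows. ∎

*Proof of Theorem 1, (a) ⇒ (c).* Let $\mu$ be log-concave and realize $R$. We have
$$F_\eta(f)=\int_0^\infty\mu(B(f,r))\,\frac r\eta\,e^{-r^2/2\eta}\,dr .$$
For fixed $r_0>0$, the range $r>r_0$ contributes at most $e^{-r_0^2/2\eta}$. As $\eta\to0$, this is negligible compared with $F_\eta(0)\ge\mu(B(0,r_0/2))\,e^{-r_0^2/8\eta}>0$. Hence (2) implies that $F_\eta(f)/F_\eta(0)\to e^{-R(f)}$. For $f\in K$, this limit lies in $[e^{-1},1]$.

The closed sets
$$A_j=\{f\in K:\ |\log F_\eta(f)-\log F_\eta(0)|\le2\ \text{ for all }\eta\le1/j\}$$
therefore cover the complete metric space $K$. By Baire's theorem, some $A_j$ contains a relative neighborhood of a point $f_0\in K$. Since $K$ is bounded and convex, $A_j\supset(1-s)f_0+sK$ for some $s>0$.

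Translate $\mu$ so that $(1-s)f_0$ becomes the origin, and let $\eta_0=1/j$. Since $K=-K$, the translated measure satisfies
$$F_\eta(h)F_\eta(-h)\ge e^{-8}F_\eta(0)^2\qquad\text{for all }h\in sK\text{ and }\eta\le\eta_0 .$$
Lemma 4(b) gives $\|h-\eta^{-1}\Sigma_\eta h\|\le69\sqrt\eta$. The operator $I-\eta^{-1}\Sigma_\eta$ commutes with the projection onto $L_\eta^\perp$ and is at least $\frac12$ there. So $\operatorname{dist}(h,L_\eta)\le138\sqrt\eta$, and
$$\kappa_{N(\eta)}(K)^2\le C\eta,\qquad C=(138/s)^2 .$$

Let $\eta_i=8^{-i}\eta_0$. At most $N(\eta_i)$ of the squared widths exceed $C\eta_i$. Lemma 5 telescopes to $\sum_i\eta_iN(\eta_i)\le7\mathcal E(\eta_0)$. Grouping the widths by size, we conclude that
$$\sum_d\kappa_d(K)^2\le N(\eta_0)\,\kappa_0(K)^2+\sum_{i\ge0}C\eta_i\,N(\eta_{i+1})<\infty .\qquad∎$$

## C Kernel Regularizers

*Proof of Theorem 3.* Let $\gamma$ be the product of a standard Gaussian on $\mathbb R^p$ and $m$ independent GPs with kernel $k_*$. It has full support on $\mathbb R^p\times E_*$, and its Cameron–Martin space is $\mathbb R^p\times H_*^m$.

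Define $R(\theta,f)=n\tau\alpha(\theta)\|f\|_\theta$ for $\theta\in\Theta$, and $R=\infty$ otherwise. Here $\|f\|_\theta=\infty$ outside the RKHS. We have
$$\|f\|_\theta^2=\sup\Big\{2\sum_i\langle c_i,f(z_i)\rangle-\sum_{i,j}\langle c_i,c_j\rangle\,k_\theta(z_i,z_j)\Big\},$$
where the supremum is over finite families $z_i\in\mathcal X$ and $c_i\in\mathbb R^m$. This is a supremum of continuous functions of $(\theta,f)$, and $\alpha$ is continuous and positive. So $R$ is lower semicontinuous.

Since $\|f\|_{H_*^m}\le\|f\|_\theta$ and $\min_\Theta\alpha>0$, the sublevel sets of $R$ are bounded in the Cameron–Martin space. Theorem 2 gives a prior that strongly realizes $R$. If $\Theta$ is a point, $R$ is convex and the prior is log-concave.

At $(\theta,f_{\theta,\lambda})$, the function $\Phi+R$ equals $nq(\theta,\lambda)$. Together with (2) and the continuity of $\Phi$, this proves (a).

For (b), let $(\theta,f)$ minimize $\Phi+R$. If $f=0$, then $f=f_{\theta,\infty}$. Otherwise the first order condition in the RKHS is
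$$\frac1n\sum_i\big(f(x_i)-y_i\big)k_\theta(x_i,\cdot)+\lambda f=0,\qquad\lambda=\frac{\tau\alpha(\theta)}{2\|f\|_\theta},$$
so $f=f_{\theta,\lambda}$. Every minimizer is therefore a CME, and on CMEs we have $\Phi+R=nq$. ∎

*Proof of Theorem 4.* Let $(u_j)$ be the common eigenbasis, and put $\bar s_j=\sup_\theta s_j(\theta)/(w(\theta)\alpha(\theta))^2\le1$. The set $K=\{R_w\le1\}$ is the closed convex hull of ellipsoids with axes $u_j$ and squared semi-axes $s_j(\theta)/(w(\theta)\alpha(\theta))^2$.

If $\sum_j\bar s_j<\infty$, project onto the $d$ axes with the largest $\bar s_j$. This shows that $\kappa_d(K)^2$ is at most the $(d+1)$-th largest value, so the widths are square summable.

Conversely, suppose that $N$ indices satisfy $\bar s_j>t$. Then $K$ contains $N$ orthogonal vectors of squared norm $t$. Their squared distances to any subspace of dimension $d\le N/2$ sum to at least $Nt/2$, so $\kappa_d(K)^2\ge t/2$. Thus
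$$\#\{j:\bar s_j>t\}\le2\,\#\{d\ge0:\kappa_d(K)^2\ge t/2\}.$$
Integrating over $t>0$ gives $\sum_j\bar s_j\le4\sum_d\kappa_d(K)^2$. Theorem 1 completes the proof. ∎

*Proof of Theorem 5.* Put $G(s)=e^{-g(\sqrt s)}$ and $\bar G(s)=\int_s^\infty G$. The integral is finite because $g$ eventually grows at least linearly. Fix $h\in H$. For a finite independent list $S$ of functionals, let $r(S)$ be the ratio of its density at $h$ to its density at $0$.

We claim that $S$ extends to a finite list $S'$ with $r(S')$ arbitrarily close to $\bar G(\|h\|_H^2)/\bar G(0)$.

Choose a plane $L\subset H$ that is orthogonal to $h$ in $H$ and is annihilated by $S$. Extend $S$ to an independent sequence whose common kernel is exactly $L$. Then place in front of it two functionals that restrict to $H$-orthonormal coordinates on $L$. The result is a discretization.

The functions $u\mapsto p_d(h+u)/p_d(0)$ on $L$ are log-concave, and they converge pointwise to $G(\|h\|_H^2+\|u\|_H^2)$. Their negative logarithms are convex with a finite coercive limit. They therefore converge locally uniformly, and eventually exceed $c\|u\|_H-C$ for some constants $c,C>0$. By dominated convergence,
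$$\int_L\frac{p_d(h+u)}{p_d(0)}\,du\longrightarrow\pi\,\bar G(\|h\|_H^2).$$
The same holds with $0$ in place of $h$. Integration over $L$ marginalizes out the first two functionals, so the ratio of these two integrals is $r(S')$ for a finite extension $S'$ of $S$. This proves the claim.

Now alternate two operations. First apply the claim, with a tolerance that tends to zero. Then append the next member of a fixed separating sequence, unless it is already in the span of the list. This builds a discretization along which a subsequence of $p_d(h)/p_d(0)$ tends to $\bar G(\|h\|_H^2)/\bar G(0)$.

By hypothesis, the limit is $G(\|h\|_H^2)$. Since $h$ was arbitrary, $\bar G=\bar G(0)\,G=-\bar G(0)\,\bar G'$. Hence $G(s)=e^{-cs}$ with $c=1/\bar G(0)$, that is, $g(t)=ct^2$. ∎
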